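# FERREIRA'S ESTIMATOR OF EXTREMAL DEPENDENCE: A SHORT PROOF OF ITS LIMIT THEOREM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Ferreira proposed a rank-based estimator of the multivariate Pickands dependence function and derived its functional Gaussian limit. We give a short proof of this result for i.i.d. observations with continuous margins and an extreme-value copula, using only the first-order part of the original smoothness condition. The ranks are handled by a counting inequality and a constant shift of the argument, so that no empirical quantile appears. The only results quoted are Donsker's theorem for the ordinary empirical distribution function and the extended continuous mapping theorem.

*Mathematics Subject Classification.* Primary 62G32; Secondary 62G20, 60F17.

*Key words and phrases.* Extreme-value copula, Pickands dependence function, ranks, weak convergence.

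## 1. INTRODUCTION

Copulas separate the dependence within a random vector from its marginal behavior. When the margins are unknown, inference on the copula is based on ranks, and the main asymptotic task is to account for their effect.

Let $(X_1,\dots,X_d)$ have continuous marginal distribution functions (df's) $F_1,\dots,F_d$, and write $C$ for the df of $(F_1(X_1),\dots,F_d(X_d))$. Throughout, $C$ is an extreme-value copula, so that
$$C(\mathbf u)=\exp\{-\ell(-\log u_1,\dots,-\log u_d)\},\qquad \mathbf u\in(0,1]^d .$$
The stable tail dependence function $\ell$ is convex, homogeneous of order one and 1-Lipschitz for the norm $\sum_j|x_j|$. Its restriction $A$ to the simplex $\mathcal S_{d-1}=\{\mathbf w\in[0,1]^d:\sum_j w_j=1\}$ is the Pickands dependence function, and $\max_j w_j\le A(\mathbf w)\le1$. With $t^{\mathbf w}=(t^{w_1},\dots,t^{w_d})$, homogeneity gives $C(t^{\mathbf w})=t^{A(\mathbf w)}$ for $0<t<1$, whence
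$$\frac1{1+A(\mathbf w)}=\int_0^1C(t^{\mathbf w})\,dt. \tag{1}$$

The classical estimators of $A$ are due to Pickands ([10]) and to Capéraà, Fougères and Genest (CFG; [3]). Their rank-based versions were studied in Genest and Segers ([5]) and Gudendorf and Segers ([7]). Ferreira ([4]; Proposition 2.1) considered the sample analogue of (1) and obtained its weak limit under a second-order smoothness condition. That proof refers to [7], which rests on an almost sure expansion of the empirical copula process. Marcon *et al.* ([8]; Theorem 2.4) obtained the same limit for the closely related madogram estimator under the first-order condition (A1) below, so the sufficiency of that condition is not new.

The shortest earlier route that we know is to integrate the limit theorem for the empirical copula process, and the work then lies in that theorem. Segers ([11]; Proposition 3.1) proves it by evaluating the empirical df at the empirical quantiles. The proof combines the Bahadur–Kiefer theorem, asymptotic equicontinuity, the mean value theorem and a separate estimate near the boundary of the cube. Bücher and Volgushev ([2]; Theorem 2.4) instead establish Hadamard differentiability of the inversion and composition maps, distinguishing several cases on the boundary.

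In this note the margins are never inverted. A counting inequality compares the empirical copula at one point with the empirical df at *any* other point. We take the second point to be an explicit shift of the first. The shift leaves boundary coordinates where they are, so no boundary estimate is needed either. Section 2 contains the complete proof. Section 3, which that proof does not use, gives the finite-dimensional limits when no smoothness is assumed. Section 4 discusses the origin and the scope of the argument.

## 2. CONVERGENCE OF THE ESTIMATOR

Let $\mathbf X_1,\mathbf X_2,\dots$ be independent copies of $(X_1,\dots,X_d)$, and put
$$U_{i,j}=F_j(X_{i,j}),\qquad \widehat U_{i,j}=\frac1{n+1}\sum_{k=1}^n\mathbb 1(X_{k,j}\le X_{i,j}).$$
Denote by $C_n$ and $\widehat C_n$ the empirical df's of $\mathbf U_1,\dots,\mathbf U_n$ and of $\widehat{\mathbf U}_1,\dots,\widehat{\mathbf U}_n$, and let
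$$\mathbb C_n=\sqrt n\,(C_n-C),\qquad \widehat{\mathbb C}_n=\sqrt n\,(\widehat C_n-C).$$
For a function $f$ on $[0,1]^d$ we write $f_j(s)=f(1,\dots,1,s,1,\dots,1)$, with $s$ in position $j$. The spaces $l^\infty([0,1]^d)$ of bounded functions and $\mathcal C(\mathcal S_{d-1})$ of continuous functions carry the supremum norm $\|\cdot\|$. Weak convergence is understood as in van der Vaart and Wellner ([14]).

We quote two textbook results, neither of which involves ranks.

- **(T1)** *Donsker's theorem* ([14]; Examples 2.1.3 and 2.5.4). The process $\mathbb C_n$ converges weakly in $l^\infty([0,1]^d)$ to a tight centered Gaussian process $\zeta$ with continuous trajectories and covariance $C(\mathbf u\wedge\mathbf v)-C(\mathbf u)C(\mathbf v)$.

- **(T2)** *Extended continuous mapping theorem* (van der Vaart [13]; Theorem 18.11). Let $\mathcal D_0,\mathcal D_1,\dots$ be subsets of a metric space. Let $g_n$ on $\mathcal D_n$ and $g$ on $\mathcal D_0$ be maps into another metric space, with $g$ continuous. Suppose that $g_n(f_n)\to g(h)$ whenever, along a subsequence, $f_n\in\mathcal D_n$ tends to some $h\in\mathcal D_0$. If $Y_n$ takes values in $\mathcal D_n$ and converges weakly to a tight $Y$ with values in $\mathcal D_0$, then $g_n(Y_n)\to g(Y)$ weakly.

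Condition (A) of [4] consists of the following requirement and a further one on second-order derivatives, which we do not use.

- **(A1)** For each $j$, the partial derivative $\dot C_j$ exists and is continuous on $\{\mathbf u\in[0,1]^d:0<u_j<1\}$.

Set $\dot C_j=0$ elsewhere, and recall that $0\le\dot C_j\le1$ because $C$ is a copula. Let $\mathcal D_0$ be the space of continuous functions $h$ on $[0,1]^d$ such that $h_j(0)=h_j(1)=0$ for all $j$. Under (A1), define
$$Lh(\mathbf u)=h(\mathbf u)-\sum_{j=1}^d\dot C_j(\mathbf u)\,h_j(u_j),\qquad h\in\mathcal D_0 .$$
This function is continuous, since $\dot C_j$ is bounded and can be discontinuous only where $h_j(u_j)=0$. As $\zeta_j(0)$ and $\zeta_j(1)$ have variance zero, we may take $\zeta\in\mathcal D_0$. We put $\mathbb C=L\zeta$.

The estimator of [4], denoted there by $\widehat A_n^{FF}$, is given by
$$1-\frac1{1+\widehat A_n(\mathbf w)}=\frac1n\sum_{i=1}^n\widehat\eta_i(\mathbf w),\qquad \widehat\eta_i(\mathbf w)=\max_{1\le j\le d}\widehat U_{i,j}^{1/w_j},$$
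where $x^{1/0}=0$ for $0<x<1$. Since $0<\widehat U_{i,j}<1$, it belongs to $\mathcal C(\mathcal S_{d-1})$.

**Proposition 2.1.** *Under (A1), and hence under condition (A) of [4],*
$$\sqrt n\big(\widehat A_n(\mathbf w)-A(\mathbf w)\big)\to-(1+A(\mathbf w))^2\int_0^1\mathbb C(t^{w_1},\dots,t^{w_d})\,dt$$
*weakly in $\mathcal C(\mathcal S_{d-1})$.*

*Proof.* Outside a null set there are no ties among $U_{1,j},\dots,U_{n,j}$, and $(n+1)\widehat U_{i,j}$ is the rank of $U_{i,j}$ among them. Let $\mathcal D_n$ be the set of trajectories of $\mathbb C_n$ arising from samples without ties. A trajectory determines the $\mathbf U_i$ up to order, so $\sqrt n(\widehat A_n-A)=g_n(\mathbb C_n)$ for a map $g_n$ on $\mathcal D_n$. The claimed limit is $g(\zeta)$, where
$$g(h)(\mathbf w)=-(1+A(\mathbf w))^2\int_0^1Lh(t^{\mathbf w})\,dt$$
defines a bounded linear map from $\mathcal D_0$ to $\mathcal C(\mathcal S_{d-1})$. By (T1) and (T2), it suffices to consider *nonrandom* samples without ties, of sizes $n\to\infty$ along a subsequence, such that
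$$\|\mathbb C_n-h\|\to0\quad\text{for some }h\in\mathcal D_0, \tag{2}$$
and to show that $\sqrt n(\widehat A_n-A)\to g(h)$ uniformly.

*Step 1: counting.* For all $\mathbf u,\mathbf v\in[0,1]^d$,
$$\big|\widehat C_n(\mathbf u)-C_n(\mathbf v)\big|\le\sum_{j=1}^d\big|u_j-C_{n,j}(v_j)\big|+\frac dn. \tag{3}$$
Indeed, the sets $I_j=\{i:\widehat U_{i,j}\le u_j\}$ and $J_j=\{i:U_{i,j}\le v_j\}$ are initial segments of the same ordering of the sample, so one contains the other. The size of $I_j$ is $\min\{n,\lfloor(n+1)u_j\rfloor\}$, which is within $1$ of $nu_j$, and the size of $J_j$ is $nC_{n,j}(v_j)$. Hence $I_j\triangle J_j$ has at most $n|u_j-C_{n,j}(v_j)|+1$ elements. Since $\bigcap_jI_j$ and $\bigcap_jJ_j$ agree outside $\bigcup_j(I_j\triangle J_j)$, inequality (3) follows.

*Step 2: shifting.* Let $\mathbf u_n\to\mathbf u$ in $[0,1]^d$, and put
$$\mathbf v_n=\mathbf u_n-\frac{\mathbf a}{\sqrt n},\qquad \mathbf a=\big(h_1(u_1),\dots,h_d(u_d)\big).$$
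Only coordinates with $0<u_j<1$ are moved, so $\mathbf v_n\in[0,1]^d$ for large $n$. By (2) and the continuity of $h$, we have $\mathbb C_n(\mathbf v_n)\to h(\mathbf u)$ and
$$\sqrt n\big(C_{n,j}(v_{n,j})-u_{n,j}\big)=\mathbb C_{n,j}(v_{n,j})-a_j\to0 .$$
Thus (3) gives $\widehat C_n(\mathbf u_n)=C_n(\mathbf v_n)+o(n^{-1/2})$, and therefore
$$\widehat{\mathbb C}_n(\mathbf u_n)=h(\mathbf u)+\sqrt n\big(C(\mathbf v_n)-C(\mathbf u_n)\big)+o(1). \tag{4}$$
For each coordinate $j$ that is moved, $\dot C_j$ exists and is continuous on a neighborhood of $\mathbf u$ in the cube. By the mean value theorem, applied to one such coordinate at a time, the middle term in (4) tends to $-\sum_j\dot C_j(\mathbf u)a_j$.

So $\widehat{\mathbb C}_n(\mathbf u_n)\to Lh(\mathbf u)$ whenever $\mathbf u_n\to\mathbf u$, along any subsequence. As the cube is compact and $Lh$ is continuous, this means that
$$\|\widehat{\mathbb C}_n-Lh\|\to0. \tag{5}$$

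*Step 3: integrating.* For $0<t<1$, we have $\widehat\eta_i(\mathbf w)\le t$ if and only if $\widehat U_{i,j}\le t^{w_j}$ for all $j$. Hence
$$\frac1{1+\widehat A_n(\mathbf w)}=\frac1n\sum_{i=1}^n\big(1-\widehat\eta_i(\mathbf w)\big)=\int_0^1\widehat C_n(t^{\mathbf w})\,dt .$$
Subtracting (1) and solving for $\widehat A_n$, we obtain
$$\sqrt n\big(\widehat A_n-A\big)=\frac{-(1+A)^2Z_n}{1+(1+A)Z_n/\sqrt n},\qquad Z_n(\mathbf w)=\int_0^1\widehat{\mathbb C}_n(t^{\mathbf w})\,dt. \tag{6}$$
By (5), the numerator tends to $g(h)$ and the denominator to $1$, both uniformly on $\mathcal S_{d-1}$. $\square$

## 3. NON-DIFFERENTIABLE MODELS

Condition (A1) excludes models in which $A$ has a kink, such as the Marshall–Olkin model. Relations (3), (4) and (6), however, were derived without it. Moreover, by convexity, the directional derivative
$$\ell'(\mathbf w;\mathbf b)=\lim_{\varepsilon\downarrow0}\frac{\ell(\mathbf w+\varepsilon\mathbf b)-\ell(\mathbf w)}{\varepsilon}$$
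exists for every $\mathbf b\in\mathbb R^d$ such that $b_j=0$ whenever $w_j=0$. Like $\ell$, it is 1-Lipschitz in $\mathbf b$. For $h\in\mathcal D_0$, put
$$G(h)(\mathbf w)=-(1+A(\mathbf w))^2\int_0^1\Big\{h(t^{\mathbf w})-t^{A(\mathbf w)}\ell'(\mathbf w;\mathbf b_t)\Big\}\,dt,\qquad b_{t,j}=t^{-w_j}h_j(t^{w_j}).$$

**Proposition 3.1.** *For i.i.d. observations with continuous margins and any extreme-value copula, the finite-dimensional distributions of $\sqrt n(\widehat A_n-A)$ converge to those of $G(\zeta)$.*

*Proof.* Since $A(\mathbf w)\ge\max_jw_j$, the integrand is bounded by $(d+1)\|h\|$ and is $(d+1)$-Lipschitz in $h$. Thus $h\mapsto G(h)(\mathbf w)$ is continuous. By (T1) and (T2), it suffices to assume (2) and prove convergence to $G(h)(\mathbf w)$ at each fixed $\mathbf w$.

Fix $0<t<1$ and take $\mathbf u_n=\mathbf u=t^{\mathbf w}$ in (4). Then
$$-\log v_{n,j}=-w_j\log t+\frac{b_{t,j}+o(1)}{\sqrt n}.$$
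As $\ell$ is Lipschitz and homogeneous,
$$C(\mathbf v_n)=t^{A(\mathbf w)}\exp\Big\{-\frac{\ell'(\mathbf w;\mathbf b_t)+o(1)}{\sqrt n}\Big\},$$
and (4) yields $\widehat{\mathbb C}_n(t^{\mathbf w})\to h(t^{\mathbf w})-t^{A(\mathbf w)}\ell'(\mathbf w;\mathbf b_t)$. Inequality (3) with $\mathbf v=\mathbf u$ gives $\|\widehat{\mathbb C}_n\|\le(d+1)\|\mathbb C_n\|+d/\sqrt n$, which is bounded. Dominated convergence in (6) completes the proof. $\square$

No uniform convergence is asserted here. Limits of this type, which can be non-Gaussian, were observed for the empirical copula process in Bücher *et al.* ([1]; Example 4.2).

## 4. DISCUSSION

The ingredients of the proof have precedents. Inequality (3) is a sample form of the bound on the increments of a df by those of its margins, familiar from the proof of Sklar's theorem (Nelsen [9]; Chapter 2). Evaluating an empirical df at a nonrandom shift of order $n^{-1/2}$ recalls the treatment of a single quantile in Ghosh ([6]). The direct use of (T2) for copula estimators appears in Segers ([12]), testing convergence along sequences $\mathbf u_n\to\mathbf u$ in [1], and the mean value step in [11] and [2]. The integral representation in Step 3 follows Ferreira ([4]) and, before that, Genest and Segers ([5]; Lemma 3.1).

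The simplification comes from combining (3) with a shift computed at the limit point $\mathbf u$. This one choice replaces both the analysis of the quantile process and the treatment of the boundary. Steps 1 and 2 do not use the extreme-value property, so (5), together with (T1) and (T2), also reproves the weak convergence of the empirical copula process for every copula satisfying (A1).

The argument gives no rate for the remainder. Nor does it cover the Pickands and CFG estimators, whose representations integrate $\widehat{\mathbb C}_n$ against infinite measures and so require more than (5).
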